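\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\def\B{{\mathbb B}}
\def\R{{\mathbb R}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\def\ba{{\bf a}}
\def\bb{{\bf b}}
\def\bc{{\bf c}}
\def\bw{{\bf w}}
\def\E{\widetilde{\mathbb E}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{A Trichotomy for Exactly Penalizing\\ Constrained Binary Integer Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-1.3cm}

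\begin{abstract}
\noindent\textbf{Abstract:} Sharp-peak functions (SPFs) penalize unconstrained binary programs so that, above an explicit threshold, no fractional local minimizer survives. We ask which side constraints preserve this property. We answer the question for every finite family of Boolean constraints, where each constraint is relaxed to its convex hull and variables may be fixed or equated. If the family is Horn, dual Horn or bijunctive, then an SPF with its peak at $1$, $0$ or $1/2$ makes all KKT points and local minimizers binary, with the same threshold as in the unconstrained case. For every other family, there are at most five feasible systems such that any lower semi-continuous function has a fractional local minimizer on one of them. We then determine the least penalty parameter attainable by $1$-Lipschitz penalties in $n$ variables. Only three cases occur. It is exactly $k-1$, where $k$ is the clause width of the family; or it is $\Theta(n)$ for general penalties but $2^{\Theta(n)}$ for separable ones; or it is infinite.
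\end{abstract}

\section{Introduction}
Most binary integer programs carry side constraints, which express conflicts, precedences, coverings, products or parity checks. We study constrained binary integer programming,
\begin{equation}\label{CBIP}
\min_{\x}~f(\x),\quad{\rm s.t.}\quad \x\in X:=\{\x\in\{0,1\}^n:\ \x_{I_j}\in R_j,\ j=1,\ldots,J\},\tag{CBIP}
\end{equation}
where $f$ is continuously differentiable, $I_j$ is a list of indices, and $R_j$ is a set of admissible binary tuples. Replacing each constraint by its convex hull and penalizing fractional values gives the model
\begin{equation}\label{CPM}
\min_{\x}~f(\x)+\mu\varphi(\x),\quad{\rm s.t.}\quad \x\in P:=\{\x\in[0,1]^n:\ \x_{I_j}\in\conv R_j,\ j=1,\ldots,J\}.\tag{CPM}
\end{equation}
For $J=0$, Zhou, Li, Zhang and Luo \cite{ZLZL} take $\varphi(\x)=\sum_ig(x_i)$ with a sharp-peak function (SPF) $g$, whose subgradients have modulus at least some $c>0$. They prove that all Karush-Kuhn-Tucker (KKT) points and local minimizers are binary once
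\begin{equation}\label{mubar}
\mu>\overline\mu:=\max_{\x\in[0,1]^n}\|\nabla f(\x)\|_\infty/c.
\end{equation}
This is the property that a local method needs, since such a method cannot be expected to reach a global minimizer. Side constraints are left in \cite{ZLZL} for future work. Our question is: \emph{for which kinds of constraints can a penalty remove all fractional local minimizers, and how large must $\mu$ be?} Table \ref{tab} gives the answer.

\begin{table}[!t]
\centering
\caption{Least parameter $\mu$ with which a $1$-Lipschitz penalty removes all fractional local minimizers for objectives with $\|\nabla f\|_\infty\leqslant1$. The types and the width $k$ are given in Definition \ref{def-type}.}\label{tab}
\begin{tabular}{llcc}\toprule
Type & Examples of families & Separable $\varphi$ & General $\varphi$\\\midrule
I & 2-SAT; set packing; covering rows of length $k$ & $k-1$ & $k-1$\\
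II & products $y=x_1x_2$; linking rows $y\leqslant x_1+x_2$ & $2^{\Theta(n)}$ & $\Theta(n)$\\
III & set partitioning; parity checks; 3-SAT & $\infty$ & $\infty$\\\bottomrule
\end{tabular}
\end{table}

\subsection{Related work}
Two lines of research are relevant: exact penalties and classifications of Boolean constraints.

Exact penalties for binary programs over polytopes go back to \cite{Rag}; see also \cite{KR,LR,YG}. The exactness in this line concerns global minimizers, and it holds for all three types (Remark \ref{rem-global}). The closest results to ours are those of \cite{ZLZL} and of \cite{LZ}, which exclude fractional stationary points when the feasible set is a box. An SPF was recently applied to a binary program with a sparsity constraint in \cite{FZGK}. Concave penalties over relaxed parity checks are used for decoding in \cite{LD}. To our knowledge, the constraints that admit a penalty without fractional local minimizers have not been classified.

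Schaefer \cite{Sch} classified Boolean constraints by the complexity of satisfiability. Later classifications concern approximation \cite{KSTW}, almost satisfiable instances \cite{DK}, and the shape of the solution set \cite{GKMP,SW}. Our classes of constraints come from this literature, as do several tools. Rounding at $1/2$ with ties broken by a known solution is from \cite{HMNT}, and rounding at $1-1/k$ is the standard rule for the hitting-set constraints in \cite{KSTW}. The doubling of errors along Horn clauses appears in \cite{Zwi,GZ}. Our Lemma \ref{lem-neg} is a polyhedral version of a step in \cite{Sch}. The resulting boundary differs from Schaefer's, since parity constraints are solvable in polynomial time but admit no suitable penalty.

\subsection{Contribution and organization}
As in \cite{ZLZL}, the penalty is chosen without looking at the individual problem. It may depend on $n$ and on the family from which the constraints are drawn. There are three contributions.

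\textit{1) Exact penalty theorems with side constraints.} The experiments in \cite{ZLZL} place the peak at $0$, $1/2$ or $1$. We show that these positions serve dual Horn, bijunctive and Horn constraints, respectively, with threshold \eqref{mubar} unchanged, even though $P$ may have fractional vertices (Theorem \ref{thm-pos}).

\textit{2) A converse for arbitrary penalties.} For every other family, no lower semi-continuous penalty works, whether separable or not (Theorem \ref{thm-neg}). Thus three SPFs from \cite{ZLZL} cover all families that any penalty can cover. For bounded separable penalties, the failure persists after $\Omega(n)$ rounds of the Lasserre hierarchy (Theorem \ref{thm-las}).

\textit{3) Optimal thresholds.} We prove all entries of Table \ref{tab} (Theorems \ref{thm-I}--\ref{thm-sep}). In particular, for Type II an explicit nonseparable penalty is exponentially better than every separable Lipschitz one.

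Section \ref{sec-types} defines the types. Section \ref{sec-exact} decides when a suitable penalty exists, Section \ref{sec-thr} computes the thresholds, and the last section concludes.

\subsection{Preliminaries}
Let $[n]:=\{1,\ldots,n\}$ and $\B:=[0,1]^n$. A point of $\B\setminus\{0,1\}^n$ is called fractional, and $\dist$ is the $\ell_1$ distance. The coordinatewise minimum and maximum are written $\wedge$ and $\vee$.

Throughout, $\Gamma$ is a finite family of nonempty Boolean relations of arity at most $r$, where $r\geqslant2$. A \emph{system} over $\Gamma$ is a finite list of constraints of the forms
$$\x_I\in R\ \ (R\in\Gamma,\ I\text{ a list of distinct indices}),\qquad x_i=x_j,\qquad x_i=0,\qquad x_i=1.$$
It has a solution set $X$ and a relaxation $P$ as above, and $P\cap\{0,1\}^n=X$. It is \emph{feasible} if $X\neq\emptyset$.

A \emph{penalty} is a lower semi-continuous $\varphi:\B\to[0,\infty)$ whose zero set is $\{0,1\}^n$. It is \emph{separable} if $\varphi(\x)=\sum_ig_i(x_i)$ with one-dimensional penalties $g_i$, which may differ. It is \emph{normalized} if $|\varphi(\x)-\varphi(\y)|\leqslant\|\x-\y\|_1$. Following \cite{ZLZL}, $\x\in P$ is a KKT point of \eqref{CPM} if
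$$0\in\nabla f(\x)+\mu\partial\varphi(\x)+N_P(\x),$$
where $\partial$ is the limiting subdifferential and $N_P$ the normal cone \cite{RW}. It is P-stationary if, for some $\tau>0$, it minimizes $\y\mapsto\langle\nabla f(\x),\y\rangle+\|\y-\x\|^2/(2\tau)+\mu\varphi(\y)$ over $P$.

A literal is either $x_i$ (positive) or $1-x_i$ (negative). A clause is a set of literals in distinct variables, and a binary point satisfies it if some literal equals $1$. A \emph{prime implicate} of $R$ is a minimal clause satisfied by all tuples of $R$. By minimality, each of its literals has a \emph{witness}: a tuple of $R$ at which this literal, and no other literal of the clause, equals $1$. The clauses of a system are the prime implicates of its constraints. In particular, a fixing gives a unit clause, and $x_i=x_j$ gives the implications $\{1-x_i,x_j\}$ and $\{1-x_j,x_i\}$. A binary point lies in $X$ if and only if it satisfies all these clauses. By linearity, each such clause $C$ obeys
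\begin{equation}\label{clause}
\sum_{\ell\in C}\ell(\x)\geqslant1,\qquad\forall\,\x\in P.
\end{equation}

\section{Constraint Types and Rounding}\label{sec-types}
We first sort the families by their prime implicates.

\begin{definition}[Types]\label{def-type}
Consider the prime implicates of all relations in $\Gamma$. The family is Horn (resp.\ dual Horn) if each of them has at most one positive (resp.\ negative) literal. Its width $k$ is the least integer $k\geqslant2$ that bounds their lengths, and it is bijunctive if $k=2$. We say that $\Gamma$ has
\begin{itemize}[leftmargin=15pt]
\item Type I if it is bijunctive, or if it is Horn or dual Horn and no prime implicate of length at least $3$ contains literals of both signs;
\item Type II if it is Horn or dual Horn but not of Type I;
\item Type III otherwise.
\end{itemize}
\end{definition}
The substitution $\x\mapsto{\bf1}-\x$ exchanges Horn and dual Horn families, so our proofs treat only the former. The next fact is classical \cite{Sch}.

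\begin{lemma}\label{lem-closed}
The family $\Gamma$ is Horn, dual Horn or bijunctive if and only if all its relations are closed under $\wedge$, $\vee$ or the coordinatewise majority of three tuples, respectively.
\end{lemma}
\begin{proof}
Each operation preserves the solutions of a clause of the corresponding kind. Conversely, a prime implicate is violated by the minimum of the witnesses of two positive literals, by the maximum of those of two negative literals, and by the majority of those of three literals.
\end{proof}

The following rounding rules supply all our descent directions.

\begin{lemma}\label{lem-round}
Consider a feasible system, $\x\in P$ and $\z\in\{0,1\}^n$. Then $\z\in X$ in each of the following cases.
\begin{itemize}[leftmargin=18pt]
\item[1)] $\Gamma$ is Horn, and $z_i=1$ exactly when $x_i=1$.
\item[2)] $\Gamma$ is bijunctive, $z_i$ is the integer nearest to $x_i$ if $x_i\neq1/2$, and $z_i=x_i^*$ otherwise, where $\x^*\in X$.
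\item[3)] $\Gamma$ is Horn and of Type I, and $z_i=1$ exactly when $x_i>1-1/k$.
\item[4)] $\Gamma$ is arbitrary and $\|\z-\x\|_1<1$.
\end{itemize}
\end{lemma}
\begin{proof}
Suppose $\z$ violates a clause $C$, and evaluate the literals of $C$ at $\x$.

1) The negative literals vanish, and the positive one, if present, is below $1$. This contradicts \eqref{clause}.

2) There are at most two literals, each at most $1/2$. By \eqref{clause} both equal $1/2$. Then $\x^*$ violates $C$, which is impossible.

3) If $C=\{x_j\}$, then $x_j<1$. If $C=\{1-x_i,x_j\}$, then $x_j<x_i$. Otherwise $C$ consists of at most $k$ negative literals, each below $1/k$. Every case contradicts \eqref{clause}.

4) The literals sum to at most $\|\z-\x\|_1<1$, contradicting \eqref{clause}.
\end{proof}

\section{Exact Penalty Theory}\label{sec-exact}
\subsection{Three sharp-peak functions}
We say that a penalty $\varphi$ \emph{descends} on $P$ if, for each fractional $\x\in P$, there is $\z\in X$ with
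\begin{equation}\label{descent}
\varphi(\x+\theta(\z-\x))\leqslant\varphi(\x)-\theta\|\z-\x\|_1\quad\text{for all small }\theta>0.
\end{equation}
From now on, $\overline\mu$ is given by \eqref{mubar} with $c=1$.

\begin{lemma}\label{lem-descent}
Consider a feasible system. If $\varphi$ descends on $P$ and $\mu>\overline\mu$, then all local minimizers and P-stationary points of \eqref{CPM} are binary, and \eqref{CPM} and \eqref{CBIP} have the same global minimizers.
\end{lemma}
\begin{proof}
Let $\x$ be fractional and move along the segment in \eqref{descent}, which lies in $P$. Both the objective of \eqref{CPM} and the function defining P-stationarity change by at most $-\theta(\mu-\overline\mu)\|\z-\x\|_1+o(\theta)$. This proves the first claim. Global minimizers of \eqref{CPM} exist by lower semi-continuity. They lie in $X$, where the two objectives agree.
\end{proof}

For $t\in[0,1]$ and $1\leqslant M<\infty$, define
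\begin{equation}\label{T}
T_M(t):=\min\{t,M(1-t)\},\qquad T_\infty(t):=\begin{cases}t,&t<1,\\0,&t=1.\end{cases}
\end{equation}
The functions $T_\infty(1-t)$, $T_1(t)$ and $T_\infty(t)$ are the SPFs $g(t;\omega,1,1,1,1)$ of \cite[Section 2]{ZLZL} with peak $\omega=0,1/2,1$. The cusp $1-|2t-1|^{1/2}$ is another SPF listed there. All have $c=1$.

\begin{theorem}[Exact Penalty Theorem]\label{thm-pos}
Let $\varphi(\x)=\sum_ig(x_i)$, where
$$g(t)=\begin{cases}T_\infty(t),&\text{if $\Gamma$ is Horn},\\ T_\infty(1-t),&\text{if $\Gamma$ is dual Horn},\\ 1-|2t-1|^{1/2},&\text{if $\Gamma$ is bijunctive}.\end{cases}$$
For every feasible system and $\mu>\overline\mu$, all KKT points, P-stationary points and local minimizers of \eqref{CPM} are binary. Its global minimizers are those of \eqref{CBIP}.
\end{theorem}
\begin{proof}
Let $\x\in P$ be fractional. In the Horn case, take $\z$ from Lemma \ref{lem-round} 1). Only coordinates in $(0,1)$ move, they decrease, and $g'=1$ there. In the bijunctive case, take $\z$ from Lemma \ref{lem-round} 2). Every moving coordinate moves away from $1/2$, and $g$ falls at rate at least $1$ in that direction. So \eqref{descent} holds and Lemma \ref{lem-descent} applies.

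Now let $\boldsymbol\nu\in\partial\varphi(\x)=\prod_i\partial g(x_i)$. The cusp has $\partial g(1/2)=\emptyset$, so in its case no coordinate equals $1/2$. In both cases $g$ is therefore smooth around each moving coordinate, and
$$\langle\nabla f(\x)+\mu\boldsymbol\nu,\z-\x\rangle\leqslant(\overline\mu-\mu)\|\z-\x\|_1<0.$$
Since $\z\in P$, the point $\x$ is not a KKT point.
\end{proof}

\subsection{Families that admit no penalty}
We turn to Type III. The first step is to express negation without any slack in the relaxation.

\begin{lemma}\label{lem-neg}
Suppose $\Gamma$ is neither Horn nor dual Horn. On $[0,1]^2$, the equation $s+s'=1$ is the conjunction of two conditions $\y\in\conv R$, where $R\in\Gamma$ and each entry of $\y$ is one of $0,1,s,s'$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem-closed}, some $R\in\Gamma$ contains $\ba,\bb$ with $\ba\wedge\bb\notin R$. Choose such a pair at least Hamming distance. Let $Q$ be the subcube obtained by fixing the coordinates on which they agree. We claim that $R\cap Q\subseteq\{\ba,\bb,\ba\vee\bb\}$.

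Let $\bc$ be any other element of $R\cap Q$. It is closer to each of $\ba,\bb$ than they are to one another, so $\ba\wedge\bc$ and $\bb\wedge\bc$ lie in $R$. These two tuples differ exactly at the free coordinates of $Q$ where $\bc$ is $1$. As $\bc\neq\ba\vee\bb$, they are also closer than $\ba$ and $\bb$. Hence their minimum $\ba\wedge\bb$ lies in $R$, a contradiction.

The tuples $\ba,\bb$ are incomparable. Form $\y$ from their common entries, with $s$ where $a_i>b_i$ and $s'$ where $a_i<b_i$. Fixing coordinates at binary values selects a face, so $\y\in\conv R$ means $\y\in\conv(R\cap Q)$. By the claim, this says either $s+s'=1$ or $s+s'\geqslant1$. The dual argument gives either $s+s'=1$ or $s+s'\leqslant1$.
\end{proof}

\begin{theorem}\label{thm-neg}
Let $\Gamma$ have Type III and $n\geqslant6r$. There are at most five feasible systems in $n$ variables such that every lower semi-continuous $F:\B\to\R$ has a fractional local minimizer on the relaxation of one of them.
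\end{theorem}
\begin{proof}
We reduce to the unit square, and then glue pieces of relaxations into a compact set without binary points.

\underline{Step 1: reduction to the square.} Form six blocks of $r$ variables, equate the variables within each block, and fix all remaining variables. By fixings and Lemma \ref{lem-neg}, we can force the blocks to carry the values
\begin{equation}\label{terms}
0,\quad1,\quad s,\quad1-s,\quad t,\quad1-t.
\end{equation}
The relaxation of this system is an affine copy of the square $\{(s,t)\}=[0,1]^2$, whose corners are its binary points. An additional constraint imposes $\y\in\conv R$, where the entries of $\y$ are arbitrary terms from \eqref{terms}. Call a subset of the square \emph{realizable} if it is defined by finitely many such conditions.

Realizable sets are compact and convex, and those containing a corner come from feasible systems. They are closed under intersection and under substituting terms from \eqref{terms} for $s$ and $t$. In particular, they are closed under the quarter turn $\rho(s,t):=(t,1-s)$ about $o:=(1/2,1/2)$, whose inverse is $\rho^{-1}(s,t)=(1-t,s)$.

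As $\Gamma$ is not bijunctive, some $R\in\Gamma$ contains $\ba,\bb,\bc$ whose majority $\bw$ is not in $R$. The vectors $\ba-\bw$, $\bb-\bw$ and $\bc-\bw$ have disjoint supports. Therefore
$$D:=\{(s,t)\in[0,1]^2:\ \bw+s(\ba-\bw)+s(\bb-\bw)+t(\bc-\bw)\in\conv R\}$$
is realizable. The points $(0,0)$, $(0,1)$ and $(1/2,0)$ give $\bw$, $\bc$ and $(\ba+\bb)/2$, respectively. Hence
\begin{equation}\label{chord}
(0,0)\notin D,\qquad\{(s,t)\in[0,1]^2:\ 2s+t=1\}\subseteq D.
\end{equation}

\underline{Step 2: gluing.} Let $Z$ be a nonempty compact subset of the square containing no corner. Say that $E$ \emph{serves} $p\in Z$ if $E$ is realizable, contains $p$ and a corner, and satisfies $E\cap U\subseteq Z$ for some neighborhood $U$ of $p$. A minimizer of $F$ on $Z$ is a fractional local minimizer on any set that serves it. It thus suffices to find $Z$ and at most five sets that serve all its points.

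\underline{Case 1: $o\notin D$.} Since $(0,1)$ and $(1/3,1/3)$ lie in $D$, convexity excludes $(1,0)$ and $(1,1)$. So $(0,1)$ is the only corner in $D$, and
$$Z_0:=D\cap\{2t-s\leqslant1\},\qquad Z:=\bigcup_{j=0}^3\rho^jZ_0$$
contain no corner. They contain $(1/2,0)$. The set $D$ serves each point of $Z_0$ with $2t-s<1$.

Let $p=(s,t)\in Z_0$ satisfy $2t-s=1$. If $s\geqslant3/5$, then $(3/5,4/5)$ lies between $(1/5,3/5)\in D$ and $p$, so it belongs to $D$. Its midpoint with $(2/5,1/5)\in D$ is $o$, a contradiction. Hence $s<3/5$. The point $(s',t'):=\rho^{-1}p=(1-t,s)$ then satisfies
$$2s'+t'=1,\qquad 2t'-s'=(5s-1)/2<1.$$
By \eqref{chord}, it lies in $Z_0$ and is served by $D$. So $\rho D$ serves $p$. By symmetry, the four sets $\rho^jD$ serve all of $Z$.

\underline{Case 2: $o\in D$.} Impose $(s,1-s)\in D$ if $(1,0)\notin D$, and impose $(1-s,0)\in D$ otherwise. Either condition holds at $s=0$ and $s=1/2$ and fails at $s=1$. So a strip $\{s\leqslant\beta\}$ with $1/2\leqslant\beta<1$ is realizable.
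\begin{itemize}[leftmargin=15pt]
\item If $\beta>1/2$, take $Z:=\{1-\beta\leqslant s\leqslant\beta\}$. The strip $\{s\leqslant\beta\}$ serves the points with $s>1-\beta$, and its mirror image serves those with $s<\beta$.
\item If $\beta=1/2$, let $D':=D\cap\{s\leqslant1/2\}$, which contains $(0,1)$. Put $Z_0:=D\cap[0,1/2]^2$ and $Z:=\bigcup_j\rho^jZ_0$. By \eqref{chord}, $Z$ has no corner, and $Z_0$ contains the triangle with vertices $o$, $(1/2,0)$ and $(1/4,1/2)$. Thus $Z$ is a neighborhood of $o$, and the whole square serves $o$. The set $D'$ serves the points of $Z_0$ with $t<1/2$. Any remaining point of $Z_0$ is $p=(s,1/2)$ with $s<1/2$. Then $\rho^{-1}p=(1/2,s)$ lies in the triangle and is served by $D'$, so $\rho D'$ serves $p$. By symmetry, the square and the four sets $\rho^jD'$ suffice.\qedhere
\end{itemize}
\end{proof}

\begin{example}
For the partitioning constraint $x_1+x_2+x_3=1$, the set $D$ is the segment from $(1/2,0)$ to $(0,1)$. A function with no fractional local minimizer on $D$ decreases strictly towards $(0,1)$. The four rotations of $D$ enclose the square with vertices $(2/5,1/5)$, $(1/5,3/5)$, $(3/5,4/5)$ and $(4/5,2/5)$. A function that worked for all four would decrease strictly all the way around this square.
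\end{example}

Theorem \ref{thm-neg} applies to $F=f+\mu\varphi$, so adapting the penalty to the objective does not help. Together with Theorem \ref{thm-pos}, it yields the following characterization.

\begin{corollary}\label{cor}
The following statements are equivalent.
\begin{itemize}[leftmargin=18pt]
\item[1)] $\Gamma$ is Horn, dual Horn or bijunctive.
\item[2)] There is an SPF for which all KKT points and local minimizers of \eqref{CPM} are binary, for every feasible system, every $f$ and every $\mu>\overline\mu$.
\item[3)] For every $n$, some lower semi-continuous $F:\B\to\R$ has only binary local minimizers on the relaxation of every feasible system in $n$ variables.
\end{itemize}
\end{corollary}

\begin{remark}\label{rem-global}
The obstruction is a local one. For any $\Gamma$, any feasible system and $\x\in P$, Lemma \ref{lem-round} 4) gives $\dist(\x,X)\leqslant n\sum_iT_1(x_i)$. Hence $g=T_1$ yields the correct global minimizers whenever $\mu>n\overline\mu$.
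\end{remark}

\section{Optimal Penalty Thresholds}\label{sec-thr}
The SPFs in Theorem \ref{thm-pos} have a jump or an infinite slope. We now determine how large $\mu$ must be when slopes are bounded by $1$.

\begin{definition}
A pair $(\varphi,\mu)$ with $\mu>0$ is locally exact if all local minimizers of \eqref{CPM} are binary, for every feasible system in $n$ variables and every continuously differentiable $f$ with $\max_\B\|\nabla f\|_\infty\leqslant1$. Let $\mu_\Gamma(n)$ be the infimum of $\mu$ over locally exact pairs with $\varphi$ normalized. Let $\mu_\Gamma^{\rm sep}(n)$ be the same infimum with $\varphi$ also separable.
\end{definition}

Both values are infinite for Type III and $n\geqslant6r$, by Theorem \ref{thm-neg}. By Lemma \ref{lem-descent}, an $M$-Lipschitz penalty that descends on all the relaxations gives the upper bound $M$. Our first lower bounds use the classical link between exact penalties and error bounds.

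\begin{lemma}\label{lem-eb}
If $(\varphi,\mu)$ is locally exact and $\varphi$ is normalized, then for every feasible system and $\y\in P$,
$$\dist(\y,X)\leqslant\mu\varphi(\y)\leqslant\mu\dist(\y,\{0,1\}^n).$$
\end{lemma}
\begin{proof}
Take $f(\x)=\sum_i((x_i-y_i)^2+\varepsilon^2)^{1/2}$. A global minimizer $\z$ of \eqref{CPM} lies in $X$, so $\|\z-\y\|_1\leqslant f(\z)\leqslant n\varepsilon+\mu\varphi(\y)$. Let $\varepsilon\to0$. The second inequality follows from the normalization.
\end{proof}

\subsection{Constant and linear thresholds}
\begin{theorem}\label{thm-I}
If $\Gamma$ has Type I, then $\mu_\Gamma(n)=\mu_\Gamma^{\rm sep}(n)=k-1$ for all $n\geqslant r$.
\end{theorem}
\begin{proof}
The function $T_{k-1}$ has its peak at $1-1/k$. For the point $\z$ in Lemma \ref{lem-round} 2) or 3), each coordinate moves downhill, at slope at least $1$. So $\sum_iT_{k-1}(x_i)$ descends, which gives the upper bound.

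If $k=2$, the lower bound follows from Lemma \ref{lem-eb} for the system without constraints. Let $k\geqslant3$ and let $\Gamma$ be Horn. After renumbering, some $R\in\Gamma$ has the prime implicate $\{1-x_1,\ldots,1-x_k\}$. Every prime implicate of $R$ is a positive unit clause, an implication or a negative clause.

For $i\in[k]$, let $\ba^i$ be the indicator of the coordinates reachable by implications from the positive unit clauses or from $[k]\setminus\{i\}$. It lies below the witness of $1-x_i$. Hence it satisfies the negative clauses, so $\ba^i\in R$, and also $a^i_i=0$. A coordinate reachable from a unit clause is $1$ in all these tuples. A coordinate reachable from $j\in[k]$ is $1$ in every $\ba^i$ with $i\neq j$.

Let $L\supseteq[k]$ be the set of coordinates on which the $\ba^i$ do not all agree. By the above, each coordinate in $L$ is $0$ in exactly one $\ba^i$. Take one constraint $R$, equate the coordinates in $L$, fix its other coordinates at their common values, and fix any unused variables. The tuple $\ba^1\wedge\cdots\wedge\ba^k$ gives a solution that vanishes on $L$. It is the only solution, because of the prime implicate. The average of the $\ba^i$ gives a point of $P$ equal to $1-1/k$ on $L$. Lemma \ref{lem-eb} now yields $|L|(1-1/k)\leqslant\mu|L|/k$, that is, $\mu\geqslant k-1$.
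\end{proof}

For Type II, we use a chain along which the distance from $1$ doubles.

\begin{lemma}\label{lem-chain}
Let $\Gamma$ be Horn and of Type II, and let $m\geqslant1$. There are a feasible system in $mr$ variables, a variable $u$ that vanishes on $X$, and a point $\y\in P$ with $u=1-2^{-m}$, such that
$$\dist(\y,\{0,1\}^{mr})\leqslant2r,\qquad\dist(\y,X)\geqslant m.$$
\end{lemma}
\begin{proof}
Some $R\in\Gamma$ has a prime implicate $\{1-x_1,\ldots,1-x_q,x_{q+1}\}$ with $q\geqslant2$. Let $\ba,\bb,\bc$ be witnesses of $1-x_1$, $1-x_2$ and $x_{q+1}$. Take $m$ disjoint copies of $R$ and fix any unused variables. In copy $j$, equate coordinates $1$ and $2$, call their value $u_j$, and fix coordinates $3,\ldots,q$ at $1$. Equate coordinate $q+1$ with $u_{j+1}$ if $j<m$, and fix it at $0$ if $j=m$. Put $u:=u_1$.

Using $\ba\wedge\bb$ in every copy gives a solution. In any solution, the prime implicate forces $u_m=\cdots=u_1=0$. Let $d_j:=2^{j-1-m}$, and let $\y$ equal
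$$(1-2d_j)\bc+d_j\ba+d_j\bb\in\conv R$$
in copy $j$. Then $u_j=1-d_j$, and coordinate $q+1$ is $1-2d_j$, so $\y\in P$. Copy $j$ is within $2d_jr$ of $\bc$, and $\sum_jd_j<1$. This gives the first bound. Its first two coordinates contribute $2(1-d_j)\geqslant1$ to the distance from $X$, which gives the second.
\end{proof}

\begin{theorem}\label{thm-II}
If $\Gamma$ has Type II, then $\lfloor n/r\rfloor/(2r)\leqslant\mu_\Gamma(n)\leqslant n$. For Horn families, the upper bound is obtained from
\begin{equation}\label{psi}
\psi(\x):=\min\Big\{\sum_{i=1}^nx_i,\ \ n\sum_{i=1}^nT_1(x_i)\Big\}.
\end{equation}
\end{theorem}
\begin{proof}
The lower bound follows from Lemmas \ref{lem-eb} and \ref{lem-chain}, with surplus variables fixed. The function $\psi$ is an $n$-Lipschitz penalty, so it remains to show that it descends. Let $\x\in P$ be fractional. If $\psi(\x)=\sum_ix_i$, then the point $\z\leqslant\x$ from Lemma \ref{lem-round} 1) satisfies \eqref{descent}. Otherwise, a nearest binary point $\z$ satisfies $\psi(\x)=n\|\z-\x\|_1<n$. Then $\z\in X$ by Lemma \ref{lem-round} 4), and $\psi(\x+\theta(\z-\x))\leqslant(1-\theta)n\|\z-\x\|_1$, which implies \eqref{descent}.
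\end{proof}

Although $\psi$ is not separable, its proximal operator over $\B$ is cheap. One evaluates the proximal operators of the two separable terms in \eqref{psi} and keeps the result with the smaller value.

\subsection{The exponential cost of separability}
A separable penalty builds a high barrier when many variables are forced to move together.

\begin{lemma}\label{lem-barrier}
Let $\varphi=\sum_ig_i$ be a bounded separable penalty such that no $g_i+g_j$ with $i\neq j$ has a local minimizer in $(0,1)$. Let $n\geqslant5N+4$. Let $A$ index $n-N$ of the functions $g_i$ with the largest suprema, and put $h:=\min_{i\in A}\sup g_i$.
\begin{itemize}[leftmargin=18pt]
\item[1)] There is $t\in(0,1)$ with $\sum_{i\in A}g_i(t)\geqslant(N+1)h$.
\item[2)] On the variables outside $A$, take a feasible system in which a variable $u$ vanishes in all solutions. Equate every variable in $A$ with $u$, and let $K$ be a compact subset of the resulting relaxation. If $K$ has a point with $u>t$ and $\sum_{i\in A}g_i(u)<h$, then $\varphi$ has a fractional local minimizer on $K$.
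\end{itemize}
\end{lemma}
\begin{proof}
1) For each $i\in A$, choose $\omega_i\in(0,1)$ with $g_i(\omega_i)\geqslant h/2$. Let $t$ be a median of these numbers. As $|A|\geqslant4N+4$, there are $2N+2$ disjoint pairs $i,j\in A$ with $\omega_i\leqslant t\leqslant\omega_j$. By assumption, $g_i+g_j$ attains its minimum over $[\omega_i,\omega_j]$ at an endpoint. So $g_i(t)+g_j(t)\geqslant h/2$, and we sum over the pairs.

2) At the given point, $\varphi<Nh+h$. At any point of $K$ with $u=t$, part 1) gives $\varphi\geqslant(N+1)h$. A minimizer of $\varphi$ on $K\cap\{u\geqslant t\}$ therefore has $u>t$, so it is a local minimizer on $K$. It is not a solution because $u>0$. Hence it is fractional.
\end{proof}

\begin{theorem}\label{thm-sep}
If $\Gamma$ has Type II and $n\geqslant5r+4$, then
$$\frac{2^{\lfloor(n-4)/(5r)\rfloor}}{2n}\leqslant\mu_\Gamma^{\rm sep}(n)\leqslant2^n.$$
\end{theorem}
\begin{proof}
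Let $\Gamma$ be Horn.

\underline{Lower bound.} Let $(\varphi,\mu)$ be locally exact, with $\varphi$ normalized and separable. Taking $f=0$, $x_i=x_j$ and all other variables fixed shows that Lemma \ref{lem-barrier} applies. Use it with $m:=\lfloor(n-4)/(5r)\rfloor$, $N:=mr$, the system of Lemma \ref{lem-chain}, and $K=P$. This set has a point with $u=1-2^{-m}$. If $n2^{-m}<h$, then $g_i(v)\leqslant1-v$ gives
$$\sum_{i\in A}g_i(u)\leqslant n(1-u)<h\leqslant\sum_{i\in A}g_i(t)\leqslant n(1-t).$$
So $u>t$, and Lemma \ref{lem-barrier} 2) contradicts local exactness for $f=0$. Hence $h\leqslant n2^{-m}$.

Now apply Lemma \ref{lem-eb} to the system without constraints, at the point with $y_i=1/2$ and all other entries zero. This gives $g_i(1/2)\geqslant1/(2\mu)$ for each $i$. Thus $h\geqslant1/(2\mu)$ and $\mu\geqslant2^m/(2n)$.

\underline{Upper bound.} Let $M:=2^n$. We show that $\varphi=\sum_iT_M(x_i)$ descends. For fractional $\x\in P$, put
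$$d_i:=1-x_i,\qquad S:=\{i:d_i<1/(M+1)\},\qquad\delta:=\sum_{i\in S}d_i.$$
Starting from $S$, add an index $j$ whenever some clause has the positive literal $x_j$ and all its negative literals have indices in the current set. By \eqref{clause}, each addition at most doubles the sum of the $d_i$ over the set. The final set $\overline S$ thus satisfies
$$\overline\delta:=\sum_{i\in\overline S}d_i\leqslant2^{n-|S|}\delta\leqslant\frac{2^{n-|S|}|S|}{M+1}<1.$$
Its indicator $\z$ satisfies every clause with a positive literal by construction. It satisfies every negative clause by \eqref{clause} and $\overline\delta<1$. So $\z\in X$. Moreover, $2\overline\delta\leqslant M\delta$, where both sides vanish if $S=\emptyset$.

Along $\x+\theta(\z-\x)$, the $i$th term of $\varphi$ changes by $-\theta Md_i$ if $i\in S$, and by at most $\theta(z_i-x_i)$ otherwise. Consequently,
$$\frac{\varphi(\x+\theta(\z-\x))-\varphi(\x)}{\theta}+\|\z-\x\|_1\leqslant(1-M)\delta+2(\overline\delta-\delta)\leqslant0,$$
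which is \eqref{descent}.
\end{proof}

\begin{remark}
For Type II, no single continuous $g$ works in all dimensions, so the discontinuous SPFs admitted in \cite{ZLZL} are needed in Theorem \ref{thm-pos}. Indeed, let $g$ attain its maximum $h$ at $t$. Choose $m$ with $1-2^{-m}>t$ and $g(1-2^{-m})<h/2$, and add $2mr$ copies of $u$ to the system of Lemma \ref{lem-chain}. The penalty is below $2mrh$ at the point from that lemma, and at least $2mrh$ wherever $u=t$. Minimizing over $\{u\geqslant t\}$ gives a fractional local minimizer.
\end{remark}

\subsection{Stronger relaxations}
The systems in Theorem \ref{thm-neg} are small, so one may hope to repair them by tightening $P$. For separable penalties, we show that the Lasserre hierarchy does not remove the obstruction.

A pseudo-expectation of order $d$ for a list of constraints is a linear functional $\E$ on the functions $\{0,1\}^n\to\R$ of degree at most $2d$ such that
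\begin{itemize}[leftmargin=15pt]
\item $\E[1]=1$, and $\E[p^2]\geqslant0$ whenever $\deg p\leqslant d$;
\item $\E[pv]=0$ whenever $v$ indicates the violation of a constraint on $q$ variables and $\deg p\leqslant2d-q$.
\end{itemize}
The relaxation $P^{(d)}$ is the set of all vectors $(\E[x_i])_{i\in[n]}$. It is compact and convex, and $X\subseteq P^{(d)}\subseteq P$ for $d\geqslant r$. We use two published results.
\begin{itemize}[leftmargin=26pt]
\item[(F1)] If $\Gamma$ has Type III and some relation in it is not an affine subspace over $\mathbb F_2$, then every Boolean relation is a coordinate projection of the solution set of a system over $\Gamma$ \cite[Theorem 3.0]{Sch}.
\item[(F2)] There are $\alpha,\Delta>0$ such that, for all large $m$, some unsatisfiable list of at most $\Delta m$ equations $x_i\oplus x_j\oplus x_l=b$ in $m$ variables has a pseudo-expectation of order $\lfloor\alpha m\rfloor$ \cite{Gri,Scho}.
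\end{itemize}

\begin{theorem}\label{thm-las}
Let $\Gamma$ have Type III. There is $\varepsilon>0$ such that, for all large $n$ and $r\leqslant d\leqslant\varepsilon n$, every bounded separable penalty has a fractional local minimizer on $P^{(d)}$ for some feasible system in $n$ variables.
\end{theorem}
\begin{proof}
First, parity equations in three or four variables are projections of solution sets of systems over $\Gamma$. This follows from (F1) unless all relations are affine. In that case, project a relation onto the variables of a prime implicate of length at least $3$. The image is affine, omits one point, and contains all neighbors of that point, namely the witnesses. So it is a parity equation in all these variables. Fixings and Lemma \ref{lem-neg} give both ternary equations, and joining two of them gives the quaternary ones.

Take a list from (F2) and replace every right-hand side $1$ by one new variable $u$. The zero assignment is now a solution, and $u=0$ in all solutions. Express each equation by a system over $\Gamma$ with its own auxiliary variables. The result has $N\leqslant c_0m$ variables, where $c_0$ depends only on $\Gamma$. Choose $m:=\lfloor(n-4)/(5c_0)\rfloor$.

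If some $g_i+g_j$ has a local minimizer in $(0,1)$, then the system with $x_i=x_j$ and all other variables fixed proves the claim, since there $P^{(d)}=P$. Otherwise, form the system of Lemma \ref{lem-barrier} 2) and take $K=P^{(d)}$. It remains to find a point of $P^{(d)}$ with $u=1$.

Substitute $1$ for $u$ and its copies. For each auxiliary variable, substitute a Boolean function of the three variables of its equation, chosen so that the corresponding constraints hold whenever the equation does. This substitution $\sigma$ multiplies degrees by at most $3$. It sends the violation indicator $v'$ of a new constraint either to zero or to a function of three variables with $\sigma v'=(\sigma v')v$, where $v$ is the violation indicator of an original equation. Let $\E$ be given by (F2). Then $p\mapsto\E[\sigma p]$ is a pseudo-expectation of order $d$ for the new system whenever $3d+3\leqslant\lfloor\alpha m\rfloor$, and it gives $u$ the value $1$. The last inequality holds for $d\leqslant\varepsilon n$ if $\varepsilon$ is small and $n$ is large.
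\end{proof}

\section{Conclusion}
A penalty chosen in advance can remove all fractional local minimizers exactly when the side constraints are Horn, dual Horn or bijunctive, and sharp-peak functions do so in each of these cases. With bounded slopes, the required parameter is constant, linear or infinite, and separability turns the linear case into an exponential one. These are worst-case statements over a family of constraints, with fixings and equalities allowed. They do not rule out penalties tailored to one polytope, and they do not bound the objective value of the binary points obtained. It remains open whether Theorem \ref{thm-las} extends to nonseparable penalties, and what the classification is for variables with more than two values.

\end{document}
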